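# Sharp limits of the oracle property for centre-augmented subgroup learning with clustered survival data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Centre-augmented power-mean penalties are used in the Cox model to obtain oracle accuracy with little dependence on initial values. We determine when these two aims are compatible. There are $n$ clusters of size $m$ with $\log n=o(m)$, a fixed number $p$ of bounded biomarkers, and a known, fixed number $K\ge3$ of subgroups. Only the cluster effects are penalized, with power $s<0$ and level $\lambda$ per subject. A solution is called stable if it cannot be improved by moving the centres within a fixed radius and refitting all coefficients. We prove that all stable solutions are asymptotically equivalent to the oracle estimator, for every radius and true value, if and only if $\sqrt n\ll\lambda\ll m^{1/(1-2s)}$ and $\min(p+2,\lfloor K/2\rfloor-1)\le2-2s$. For the harmonic penalty, such a tuning exists exactly when $m\gg n^{3/2}$ and either $p\le2$ or $K\le11$. Necessity follows from a lower bound on the distance to the oracle estimator and two constructions of stable solutions that merge distinct subgroups.

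*Key words and phrases:* Centre-augmented penalty, Cox model, Local maximizer, Lower bound, Oracle property, Subgroup analysis.

## 1. Introduction

In a multicentre trial, the effects of treatment and biomarkers may be shared within unknown subgroups of hospitals. Penalized likelihood estimates the subgroups and their effects together. Examples include pairwise fusion (Ma and Huang, 2017) and penalties that draw each coefficient vector towards one of $K$ centres (He et al., 2023). Recently, He, Tu, Liu and Zhou (2025) proposed the DCAF method for clustered survival data. Its penalty is a power mean of squared distances to the centres, chosen because power means are reported to depend less on initialization than $K$-means (Zhang et al., 1999; Xu and Lange, 2019).

The oracle theorem for DCAF asserts the existence of one good local solution when the penalty is large enough. It places no upper limit on the penalty and does not address the other local solutions. In sparse regression, all stationary points can be controlled under suitable conditions (Loh and Wainwright, 2017). In clustering, several known results are negative. Gaussian mixtures and $K$-means have poor local optima with only three well-separated groups (Jin et al., 2016; Qian et al., 2020). The fuzzy $K$-means algorithm, whose objective is a power mean, can stop at arbitrarily poor stationary points (Blömer et al., 2015), and whether it can collapse to the grand mean depends on the dimension (Yu et al., 2004). These results concern fixed data points. In DCAF, the points being clustered are parameters that move with the penalty.

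We ask how far the existence statement can be strengthened to a statement about all stable solutions. Our contributions are threefold. *First*, we give a range of penalties and a dimension condition under which every stable solution recovers the subgroups and is equivalent to the oracle estimator. The true centres need only be fixed and distinct. *Second*, we show that both ends of the range are sharp. A smaller penalty shrinks too little, while a larger one lets sampling noise hold two centres inside one subgroup. *Third*, we show that the dimension condition is sharp. Together these results give the exact order of cluster size that the method requires. We treat the cluster direction of DCAF, with fixed dimension and equal cluster sizes.

Section 2 defines the model and stable solutions. Section 3 states the results, and Section 4 discusses their scope. Complete proofs are in the Supplementary Materials below.

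## 2. Methods

Subject $j\in[m]$ in cluster $i\in[n]$ has failure time $T_{ij}$ and censoring time $C_{ij}$. We observe $\tilde T_{ij}=\min(T_{ij},C_{ij})$, $\delta_{ij}=I(T_{ij}\le C_{ij})$, biomarkers $x_{ij}\in\mathbb R^p$, treatment $w_{ij}$ and confounders $z_{ij}$. Put
$$D_{ij}=(1,w_{ij},x_{ij}^\top)^\top,\qquad Z_{ij}=(w_{ij}x_{ij}^\top,z_{ij}^\top)^\top,\qquad X_{ij}=(D_{ij}^\top,Z_{ij}^\top)^\top,$$
and let $d=p+2$ and $N=nm$. In the model of He et al. (2025), the cumulative hazard is
$$\Lambda_0(t)\exp(\theta_i^\top D_{ij}+\xi^\top Z_{ij}).$$
Write $\Theta=(\theta_1,\dots,\theta_n,\xi)$. The true value $\Theta_0$ has $\theta_{0i}=\beta_k$ for $i\in\mathcal G_k$, where $\mathcal G=(\mathcal G_1,\dots,\mathcal G_K)$ is an unknown partition and $\beta_1,\dots,\beta_K$ are distinct. Let $n_k=|\mathcal G_k|$.

Fix $s<0$ and set $q=-2s$. For centres $\alpha=(\alpha_1,\dots,\alpha_K)$, define
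$$M(\theta,\alpha)=\Big(\sum_{l=1}^K|\theta-\alpha_l|^{-q}\Big)^{-1/q},$$
with $M=0$ when $\theta$ is a centre. Let $L_N$ be the log partial likelihood and $R=-L_N/N$. We study
$$H(\Theta,\alpha)=R(\Theta)+\frac\lambda n\sum_{i=1}^nM^2(\theta_i,\alpha),\qquad\lambda>0.\tag{2.1}$$
Minimizing $H$ is the same as maximizing the DCAF objective with $\lambda_1=mK^{1/s}\lambda$ and $\lambda_2=\lambda_3=0$. Each cluster $i$ is assigned to the centre nearest to $\theta_i$.

### 2.1 Stable solutions

**Definition.** For $\rho>0$, a pair $(\hat\Theta,\hat\alpha)$ is *$\rho$-stable* if $H(\hat\Theta,\hat\alpha)\le H(\Theta,\alpha)$ for every $\Theta$ and every $\alpha$ with $\max_l|\alpha_l-\hat\alpha_l|\le\rho$.

Thus $\hat\alpha$ is a local minimizer of the profile objective on a neighbourhood whose radius may be arbitrarily small but does not shrink with the sample size. Every global minimizer is stable.

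Adding one constant to the intercepts of all $\theta_i$ and $\alpha_l$ leaves $H$ unchanged. We call this a *shift*. Let $\Lambda_\Theta$ be the Breslow estimator at $\Theta$. We remove the shift by requiring $\Lambda_\Theta(\tau)=1$, where $\tau$ is the end of follow-up, and call such a $\Theta$ *normalized*. All solutions below are normalized.

The oracle estimator $\Theta^{or}$ minimizes $R$ among parameters that are constant on each $\mathcal G_k$. Its subgroup values are $\alpha_k^{or}$. With $\|\Theta\|^2=n^{-1}\sum_i|\theta_i|^2+|\xi|^2$, define
$$\mathrm{err}(\Theta,\alpha)=\|\Theta-\Theta^{or}\|+\max_k|\alpha_k-\alpha_k^{or}|,$$
minimized over the labellings of the centres. *Oracle equivalence* means $\mathrm{err}=o_p(N^{-1/2})$.

## 3. Theoretical Properties

We use the following conditions.

**(C1)** Subjects are independent, and the pairs $(X_{ij},C_{ij})$ have a common fixed law. Given $X_{ij}$, the times $T_{ij}$ and $C_{ij}$ are independent. The vector $X$ is bounded and $E(XX^\top)$ is positive definite.

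**(C2)** $C\le\tau$, and $P(C=\tau\mid X)$ is bounded away from zero. The function $\Lambda_0$ is continuous, with $\Lambda_0(\tau)=1$.

**(C3)** $m\to\infty$, and $n$ is fixed or grows with $\log n=o(m)$. The dimensions, $K$, $s$, $\beta_1,\dots,\beta_K$ and $\xi_0$ are fixed. Moreover, $n_k/n\to\pi_k>0$ and $n_1\ge2$.

Define
$$r=\min\{p+2,\ \lfloor K/2\rfloor-1\}.$$

**Theorem 1.** *Assume (C1)–(C3), $r\le2-2s$, $\lambda\to\infty$ and $\lambda^{1-2s}/m\to0$. Fix $\rho>0$. With probability tending to one, $\rho$-stable solutions exist and each of them yields the true partition. Uniformly over these solutions,*
$$\mathrm{err}(\hat\Theta,\hat\alpha)=O_p(\lambda^{-1}m^{-1/2}).$$

The next result shows that this rate is exact.

**Theorem 2.** *Assume (C1)–(C3). There is a constant $C$ such that, for every sequence $\lambda>0$ and every $t>0$,*
$$\limsup P\Big\{\text{some stationary point of }H\text{ has }\mathrm{err}\le\frac{t}{(1+\lambda)\sqrt m}\Big\}\le Ct.$$

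Hence oracle equivalence requires $\lambda/\sqrt n\to\infty$. Exact equality with the oracle estimator, the form of conclusion in Theorem 3 of He et al. (2025), has vanishing probability in our setting. The reason is that the penalty has zero gradient wherever the coefficients coincide with their centres.

Theorem 2 favours a large penalty, and Theorem 3 limits how large it can be. A solution *merges* two subgroups if it assigns all their clusters to one centre.

**Theorem 3.** *Assume (C1)–(C3) and $K\ge3$, and let $\kappa,\varepsilon>0$. There are $\rho>0$ and a nonempty open set of true values $(\beta_1,\dots,\beta_K,\xi_0)$ with the following property. If $\lambda^{1-2s}\ge\kappa m$, then with probability at least $1-\varepsilon-o(1)$ some $\rho$-stable solution merges two subgroups and has $\mathrm{err}$ bounded away from zero. The probability tends to one if $\lambda^{1-2s}/m\to\infty$.*

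The construction puts two centres in one subgroup and one centre between two others, a pattern taken from Jin et al. (2016) and Qian et al. (2020). Theorems 1 and 3 locate the penalty level at which this pattern becomes stable. Splitting a homogeneous subgroup gains order $1/m$ by fitting noise, whereas moving the extra centre towards the merged subgroups gains order $\lambda^{-(1-2s)}$.

**Theorem 4.** *Assume (C1)–(C3) and $r>2-2s$. There are $\rho>0$ and a nonempty open set of true values with the following property. For every sequence $\lambda\to\infty$, with probability tending to one, some $\rho$-stable solution merges $r+1$ pairs of subgroups, leaves $r+1$ centres unused, and has $\mathrm{err}$ bounded away from zero.*

The number $2-2s$ is the largest dimension in which $|y|^{2s}$ is subharmonic away from the origin. It also underlies the rule of Yu et al. (2004) for avoiding collapse to the grand mean. The term $\lfloor K/2\rfloor$ arises because, under a large penalty, only locations shared by at least two subgroups attract a distant centre at leading order. Our use of subharmonicity is Earnshaw's classical argument, which Panigrahy et al. (2018) applied to neural networks.

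Call a deterministic sequence $\lambda$ *safe* if, for every true value and every $\rho>0$, the $\rho$-stable solutions are uniformly oracle equivalent.

**Corollary 1.** *Assume (C1)–(C3) and $K\ge3$. A sequence $\lambda$ is safe if and only if*
$$r\le2-2s,\qquad\lambda/\sqrt n\to\infty,\qquad\lambda^{1-2s}/m\to0.$$
*In particular:*

1. *For $s=-1$, a safe sequence exists if and only if $n^{3/2}=o(m)$ and either $p\le2$ or $K\le11$. In the scaling of DCAF, the safe range is then $m\sqrt n\ll\lambda_1\ll m^{4/3}$.*
2. *If $r\ge3$, a safe sequence exists for some fixed $s<0$ if and only if $n^{(r-1)/2}=o(m)$. The choice $s=1-r/2$ attains this limit.*

## 4. Discussion

The polynomial requirement on $m$ belongs to the one-stage penalized estimator. When $r\le2-2s$, Theorem 1 with a slowly diverging $\lambda$ recovers the partition as soon as $\log n=o(m)$. Refitting on that partition then gives the oracle estimator exactly. A moderate penalty followed by a refit therefore avoids the conflict between Theorems 2 and 3.

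Theorem 1 describes the objective function and does not show that a particular algorithm reaches a stable solution. It also does not cover minimizers that are only local in $\Theta$, or whose radius tends to zero. The negative results do apply to those larger classes, since each class contains the stable solutions. Growing $p$ or $K$, unequal cluster sizes, and the biomarker and sparsity penalties of DCAF are not treated here.

## Supplementary Materials

Positive constants $c,C$ may change between occurrences. They never depend on $m$, $n$ or $\lambda$. In S1 and S3 they can be chosen uniformly over true values in a bounded set, and the $\beta_k$ need not be distinct. A parameter is *bounded* if each of its components $\theta_i$, $\xi$ and $\alpha_l$ has norm at most a constant. We write w.h.p. for "with probability tending to one", and use outer probability where needed.

### S1. Preliminary results

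**The penalty.** We have
$$K^{-1/q}\min_l|\theta-\alpha_l|\le M\le\min_l|\theta-\alpha_l|.$$
When $M>0$, put $t_l=M/|\theta-\alpha_l|$, so that $\sum_lt_l^q=1$. Then
$$\nabla_{\alpha_l}M^2=2t_l^{q+2}(\alpha_l-\theta),\qquad\nabla_\theta M^2=-\sum_l\nabla_{\alpha_l}M^2,\qquad|\nabla_\theta M^2|\le2M.\tag{S.1}$$
Hence $M^2$ is continuously differentiable, with zero gradient where $M=0$.

Suppose $M\to0$, and some centres are moved from $\alpha_l$ to $\alpha_l'$, both positions being bounded away from $\theta$. Expanding $M^2(1+M^qA)^{-2/q}$ gives
$$M^2(\theta,\alpha')-M^2(\theta,\alpha)=-\frac2qM^{q+2}\{A+O(M^q)\},\tag{S.2}$$
where $A=\sum(|\theta-\alpha_l'|^{-q}-|\theta-\alpha_l|^{-q})$, summed over the moved centres.

**The likelihood.** Define
$$h_i(\theta,\xi,\Lambda)=\frac1m\sum_j\Big\{\Lambda(\tilde T_{ij})e^{\theta^\top D_{ij}+\xi^\top Z_{ij}}-\delta_{ij}(\theta^\top D_{ij}+\xi^\top Z_{ij})\Big\}.$$
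Up to an additive constant, $R(\Theta)$ is the minimum of
$$\frac1n\sum_ih_i(\theta_i,\xi,\Lambda)-\frac1N\sum_{i,j}\delta_{ij}\log\Lambda\{\tilde T_{ij}\}\tag{S.3}$$
over step functions $\Lambda$ with jumps $\Lambda\{\cdot\}$ at the failure times. The minimum is attained at $\Lambda_\Theta$ (Johansen, 1983), as is seen by minimizing over each jump. Thus, for any $\hat\Theta$ and $\hat\Lambda=\Lambda_{\hat\Theta}$,
$$R(\Theta)-R(\hat\Theta)\le\frac1n\sum_i\{h_i(\theta_i,\xi,\hat\Lambda)-h_i(\hat\theta_i,\hat\xi,\hat\Lambda)\},\tag{S.4}$$
and both sides have the same gradient at $\hat\Theta$.

Below, $\nabla h_i$ is the gradient in $\theta$. We take $\nabla R$ with respect to the inner product of $\|\cdot\|$, so its $i$th component at $\hat\Theta$ is $\nabla h_i(\hat\theta_i,\hat\xi,\hat\Lambda)$. Let $\mathcal L$ be the set of distribution functions on $[0,\tau]$.

**Lemma 1.** *Fix $B>0$. The following statements hold, with the inequalities holding w.h.p.*

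*(a) For all $i,\theta,\xi$ and $\Lambda\in\mathcal L$, we have $h_i(\theta,\xi,\Lambda)\ge c(|\theta|+|\xi|)-C$. These constants do not depend on $B$.*

*(b) For $|\theta|,|\xi|\le B$ and $\Lambda\in\mathcal L$, we have $cI\preceq\nabla^2h_i\preceq CI$. On this set $\nabla h_i$ is bounded and Lipschitz, with the supremum norm on $\Lambda$. If $\epsilon_i$ is the supremum of $|\nabla h_i-E\nabla h_i|$ over this set, then*
$$\max_i\epsilon_i=o_p(1),\qquad\sigma^2:=n^{-1}\sum_i\epsilon_i^2=O_p(1/m).$$

*(c) If $\Theta$ and $\Theta'$ are bounded by $B$, then*
$$\|\nabla R(\Theta)-\nabla R(\Theta')\|+\sup_t|\Lambda_\Theta(t)-\Lambda_{\Theta'}(t)|\le C\|\Theta-\Theta'\|.$$
*If both are also normalized, then*
$$R(\Theta')-R(\Theta)-\langle\nabla R(\Theta),\Theta'-\Theta\rangle\ge c\|\Theta'-\Theta\|^2.$$

*Proof.* On bounded parameter sets, the function classes used here are built from bounded monotone functions and Lipschitz parametric families. They are uniformly bounded, with $L_2$ bracketing entropy $O(1/\epsilon)$. They are therefore Donsker, and the supremum of a centred average of $m$ observations has second moment $O(1/m)$ (van der Vaart and Wellner, 1996, Theorems 2.7.5, 2.14.2 and 2.14.5).

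The bounded differences inequality and $\log n=o(m)$ show that these suprema tend to zero simultaneously over clusters. This proves the claims on $\epsilon_i$.

Given $X$, the events $\{\tilde T=\tau\}$ and $\{\delta=1\}$ each have probability at least some $c_1>0$. Hence, w.h.p.,
$$m^{-1}\sum_jI(\tilde T_{ij}=\tau)X_{ij}X_{ij}^\top\succeq cI\quad\text{for all }i.\tag{S.5}$$
This gives the lower Hessian bound in (b). The other bounds in (b) follow from the boundedness of $X$.

For (a), put $b=(\theta,\xi)$ and $A=1+1/c_1$. Since $e^y\ge Ay_+-C$,
$$h_i\ge m^{-1}\sum_j\{A\,I(\tilde T_{ij}=\tau)(b^\top X_{ij})_+-\delta_{ij}b^\top X_{ij}\}-C.$$
The average is positively homogeneous in $b$ and has mean at least $c_1E|b^\top X|\ge c|b|$. Uniform convergence on the unit sphere proves (a).

For (c), the Hessian of $R$ in direction $V$ is $N^{-1}$ times a sum, over failures, of weighted variances of the linear predictor of $V$ in the risk set. W.h.p. there are at least $cN$ failures, and every risk set contains the at least $cN$ subjects with $\tilde T=\tau$. All weights in a risk set therefore lie between $c/N$ and $C/N$. By (S.5), the Hessian lies between $c\|V^\perp\|^2$ and $C\|V\|^2$, where $V^\perp$ is the component of $V$ orthogonal to shifts.

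The same weight bound shows that the logarithm of each jump of $\Lambda_\Theta$ is $C$-Lipschitz in $\Theta$. A shift by $t$ multiplies $\Lambda_\Theta$ by $e^{-t}$. So if $V=\Theta'-\Theta$ joins two normalized parameters, its shift component is at most $C\|V^\perp\|$. This proves (c). ∎

Part (a) also shows that $H$ has a global minimizer w.h.p. Indeed, shift invariance lets us restrict (S.3) to $\Lambda\in\mathcal L$, where its sublevel sets are compact. Projecting the centres onto the convex hull of the $\theta_i$ does not increase the penalty.

**Fits with a given partition.** Let $\mathcal P$ be $\mathcal G$, or a partition obtained by merging some of its blocks. Let $W_{\mathcal P}$ be the space of parameters constant on its blocks, and let $\Theta^{\mathcal P}$ be the normalized minimizer of $R$ on $W_{\mathcal P}$. It also minimizes the convex function $n^{-1}\sum_ih_i(\cdot,\cdot,\Lambda_{\Theta^{\mathcal P}})$ there, and this function is at most one at the origin. Hence $\Theta^{\mathcal P}$ is bounded, by Lemma 1(a).

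The space $W_{\mathcal G}$ has fixed dimension. On its bounded subsets, the uniform law of large numbers shows that $R-R(0)$ converges with two derivatives to a deterministic function $R_\infty$, and that $\Lambda_\Theta$ converges uniformly. At $\Theta_0$, the gradient of $R_\infty$ is zero and the limit of $\Lambda_\Theta$ is $\Lambda_0$ (Andersen and Gill, 1982).

By Lemma 1(c), $(\Theta^{\mathcal P},\Lambda_{\Theta^{\mathcal P}})$ therefore converges in probability to a deterministic limit $(\Theta^\circ,\Lambda^\circ)$. We have $\Lambda^\circ\le C\Lambda_0$, because $d\Lambda^\circ/d\Lambda_0$ is a ratio of expected risk-set sums with bounded parameters. For $\mathcal P=\mathcal G$, the limit is $(\Theta_0,\Lambda_0)$.

At the oracle estimator, the $\xi$-component of $\nabla R$ vanishes and the $\nabla h_i$ sum to zero within each subgroup. Thus
$$\|\nabla R(\Theta^{or})\|\le2\sigma.\tag{S.6}$$

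**Lemma 2.** *Let $(\tilde\theta,\tilde\xi,\tilde\Lambda)$, with $\tilde\Lambda\in\mathcal L$, be data-dependent. Suppose it converges in probability to a bounded deterministic limit whose last component is at most $C\Lambda_0$. Then, for every $t>0$,*
$$\limsup P\Big\{n_1^{-1}\sum_{i\in\mathcal G_1}|\nabla h_i(\tilde\theta,\tilde\xi,\tilde\Lambda)|\le t/\sqrt m\Big\}\le Ct.$$

*Proof.* Let $Y_i$ be $\sqrt m$ times the intercept coordinate of $\nabla h_i(\tilde\theta,\tilde\xi,\tilde\Lambda)$. For distinct $i,i'\in\mathcal G_1$, the variable $Y_i-Y_{i'}$ is a difference of two independent empirical processes with the same law, evaluated at a random index.

By asymptotic equicontinuity, $Y_i-Y_{i'}$ converges in law to $N(0,2\,\mathrm{var}f)$, uniformly over pairs. Here $f=\Lambda(\tilde T)e^{\theta^\top D+\xi^\top Z}-\delta$ is evaluated at the limit. We have $f>0$ for subjects censored at $\tau$, and $f\le-1/2$ for failures with $\Lambda_0(\tilde T)\le c$. Both events have probability at least $c$, so $\mathrm{var}f\ge c$.

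On the event in the lemma, at least half of the pairs satisfy $|Y_i-Y_{i'}|\le4t$. Markov's inequality bounds its probability by $2\max_{i\ne i'}P(|Y_i-Y_{i'}|\le4t)\le Ct+o(1)$. ∎

For a normalized pair $(\hat\Theta,\hat\alpha)$, we now abbreviate
$$h_i(\theta)=h_i(\theta,\hat\xi,\hat\Lambda),\qquad u_i=\nabla h_i(\hat\theta_i),\qquad M_i=M(\hat\theta_i,\hat\alpha).$$
Let $e_i$ be $\hat\theta_i$ minus its nearest centre, and put $e=(e_1,\dots,e_n,0)$.

**Lemma 3.** *Suppose $(\hat\Theta,\hat\alpha)$ is bounded, $\hat\Theta$ minimizes $H(\cdot,\hat\alpha)$, and $\lambda$ is sufficiently large. On the event of Lemma 1, for all $i$ and $l$,*
$$c|u_i|\le\lambda M_i\le\lambda|e_i|\le C|u_i|\le C,\tag{S.7}$$
$$|\hat\theta_i-\hat\alpha_l|\le C|\nabla h_i(\hat\alpha_l)|.\tag{S.8}$$

*Proof.* By (S.4), $\hat\theta_i$ minimizes $h_i+\lambda M^2(\cdot,\hat\alpha)$. Thus $u_i=-\lambda\nabla_\theta M^2$, which gives $|u_i|\le2\lambda M_i$. Comparison with the nearest centre gives
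$$\lambda K^{-2/q}|e_i|^2\le|u_i||e_i|+C|e_i|^2,$$
and (S.7) follows. Comparison with $\hat\alpha_l$ gives $h_i(\hat\theta_i)\le h_i(\hat\alpha_l)$, so strong convexity yields (S.8). ∎

### S2. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* A global minimizer exists w.h.p. and is stable.

Choose events of probability tending to one on which Lemma 1 holds and
$$\max_i\epsilon_i+\sigma^2\lambda^{q+1}+\|\Theta^{or}-\Theta_0\|$$
is bounded by a deterministic null sequence. We argue along an arbitrary sequence of samples in these events and an arbitrary sequence of stable solutions. This gives the required uniformity.

**Step 1: boundedness.** This step uses only stationarity and holds for any $\lambda>0$.

The penalty is homogeneous of degree two and stationary in $\alpha$. Euler's identity therefore gives $\langle\nabla R(\hat\Theta),\hat\Theta\rangle\le0$. By convexity,
$$n^{-1}\sum_ih_i(\hat\theta_i,\hat\xi,\hat\Lambda)\le n^{-1}\sum_ih_i(0,0,\hat\Lambda)\le1,$$
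so $\hat\xi$ is bounded by Lemma 1(a).

If the penalty is positive, (S.1) makes every centre a convex combination of the $\hat\theta_i$. Take $i$ with $|\hat\theta_i|$ largest. Then $(\hat\theta_i-\hat\alpha_l)^\top\hat\theta_i\ge0$ for all $l$, and so $u_i^\top\hat\theta_i\le0$. Hence $h_i(\hat\theta_i)\le h_i(0)\le C$, which bounds all coefficients and centres.

If the penalty is zero, all $u_i$ vanish and the same inequality bounds $\hat\Theta$. Lemma 1(c) and (S.6) then give $\|\hat\Theta-\Theta_0\|\to0$. The $\hat\theta_i$ thus take at least $K$ values, each of which is a centre, so the centres are again bounded.

**Step 2: reduction to $K$ points.** Let $\bar h_k$ and $\bar\theta_k$ be the averages of $h_i$ and $\hat\theta_i$ over $\mathcal G_k$, and put
$$\omega^2=n^{-1}\sum_k\sum_{i\in\mathcal G_k}|\hat\theta_i-\bar\theta_k|^2.$$
For $\vartheta=(\vartheta_1,\dots,\vartheta_K)$, define
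$$J(\vartheta,\alpha)=\sum_k\frac{n_k}n\{\bar h_k(\vartheta_k)+\lambda M^2(\vartheta_k,\alpha)\}-\frac1n\sum_i\{h_i(\hat\theta_i)+\lambda M_i^2\}.$$
Stability and (S.4) imply
$$J(\vartheta,\alpha)\ge0\quad\text{whenever }\max_l|\alpha_l-\hat\alpha_l|\le\rho.\tag{S.9}$$

Choose $I_k$ uniformly from $\mathcal G_k$, independently over $k$, and take $\vartheta_k=\hat\theta_{I_k}$. Let $E_I$ denote expectation over this choice. The penalty terms cancel in expectation, and $\sum_{i\in\mathcal G_k}(\bar h_k-h_i)(\bar\theta_k)=0$. Hence, by the Cauchy–Schwarz inequality,
$$E_IJ(\vartheta,\hat\alpha)=\frac1n\sum_k\sum_{i\in\mathcal G_k}\{(\bar h_k-h_i)(\hat\theta_i)-(\bar h_k-h_i)(\bar\theta_k)\}\le2\sigma\omega.$$

For a lower bound, let $v=\sum_k(n_k/n)\nabla\bar h_k(\vartheta_k)$, which is bounded. Translate all $\vartheta_k$ and all centres by $-c'v$, where $c'$ is a small constant depending on $\rho$. The penalty is unchanged, so (S.9) and the upper Hessian bound give $J(\vartheta,\hat\alpha)\ge c|v|^2$.

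Let $\vartheta'$ be an independent copy of $\vartheta$. Independence over $k$ and strong convexity give
$$E_I|v|^2\ge\frac12\sum_k\Big(\frac{n_k}n\Big)^2E_I|\nabla\bar h_k(\vartheta_k)-\nabla\bar h_k(\vartheta_k')|^2\ge c\omega^2.$$
It follows that $\omega\le C\sigma$. We can therefore fix a choice of the $I_k$ for which
$$J(\vartheta,\hat\alpha)+\sum_k|\vartheta_k-\bar\theta_k|^2\le C\sigma^2=o(\lambda^{-(q+1)}).\tag{S.10}$$

**Step 3: the selected scores vanish.** Pass to a subsequence along which
$$\vartheta_k\to y_k,\qquad\hat\alpha_l\to a_l,\qquad\lambda M(\vartheta_k,\hat\alpha)\to\mu_k<\infty.$$
This is possible by Step 1 and (S.7). We show that every $\mu_k$ is zero.

Each $y_k$ equals some $a_l$. Call a location *crowded* if it equals more of the $y_k$ than of the $a_l$. A crowded location carries at least two of the $y_k$, so there are at most $\lfloor K/2\rfloor$ such locations.

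To each $k$ whose location is not crowded, assign its own centre with limit $y_k$, and move that centre onto $\vartheta_k$. These moves have length $o(1)$ and make the corresponding penalty terms zero.

Suppose $\mu_k>0$ for such a $k$. By (S.7), $|\nabla\bar h_k(\vartheta_k)|$ is bounded away from zero. Move $\vartheta_k$ and its centre together by a small fixed step against this gradient. The likelihood term falls by a fixed amount. The penalty at crowded locations remains $O(1/\lambda)$, because their centres have not moved. This contradicts (S.9) and (S.10). So $\mu_k>0$ is possible only at crowded locations.

Now suppose some $\mu_k>0$. A crowded location then exists, so another location $a$ carries more centres than points. One of the centres tending to $a$ is unassigned. Consider
$$U(y)=\sum_{k:\mu_k>0}\pi_k\mu_k^{q+2}|y-y_k|^{-q}.$$
Its poles span an affine space $\mathcal A$ of dimension $r'\le r\le q+2$, and $a$ is not a pole.

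We claim that $a$ is not a local maximum of $U$. If $a\notin\mathcal A$, moving towards $\mathcal A$ increases every term. If $a\in\mathcal A$, the Laplacian of $U$ within $\mathcal A$ is
$$q(q+2-r')\sum_{k:\mu_k>0}\pi_k\mu_k^{q+2}|y-y_k|^{-q-2}\ge0.$$
By the strong maximum principle, a local maximum would make $U$ locally constant on $\mathcal A$. By analyticity, $U$ would then be constant on a component of the complement of the poles in $\mathcal A$. This is impossible, since $U$ is unbounded on each component.

Choose $a'$ within $\rho/2$ of $a$, not crowded, with $U(a')>U(a)$. In addition to the $o(1)$ moves above, move the unassigned centre to $a'$. Penalty terms at locations that are not crowded do not increase. Applying (S.2) at the crowded locations shows that $J$ decreases by at least
$$\frac2q\lambda^{-(q+1)}\{U(a')-U(a)+o(1)\}.$$
This again contradicts (S.9) and (S.10). Hence all $\mu_k=0$, and (S.7) gives $u_{I_k}\to0$ along the full sequence.

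**Step 4: recovery and rate.** We have $u_{I_k}\to0$, $\omega\to0$ and $\max_i\epsilon_i\to0$. Together with (S.10) and stationarity in $\xi$, these give $\|\nabla R(\hat\Theta)\|\to0$. By Lemma 1(c) and (S.6), $\|\hat\Theta-\Theta^{or}\|\to0$.

Thus $\vartheta_k\to\beta_k$ and, after relabelling, $\hat\alpha_k\to\beta_k$. Moreover, $\nabla h_i(\hat\alpha_k)\to0$ uniformly over $i\in\mathcal G_k$. By (S.8), $\hat\theta_i\to\beta_k$ uniformly over $i\in\mathcal G_k$, so the partition is recovered.

Sum the equations $u_i=-\lambda\nabla_\theta M^2(\hat\theta_i,\hat\alpha)$ over $\mathcal G_k$ and use stationarity in $\alpha_k$. In (S.1), all terms pairing a cluster with its own centre cancel. Every other term has $t_l\le C|e_i|$. Since $\lambda|e_i|\le C$,
$$\Big|n^{-1}\sum_{i\in\mathcal G_k}u_i\Big|\le C\lambda n^{-1}\sum_i|e_i|^{q+2}\le C\|e\|.$$
Hence $|\langle\nabla R(\hat\Theta),V\rangle|\le C\|e\|\|V\|$ for every $V\in W_{\mathcal G}$, whereas $\langle\nabla R(\Theta^{or}),V\rangle=0$.

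Write $\hat\Theta-\Theta^{or}=e+V$ with $V\in W_{\mathcal G}$. Lemma 1(c) gives
$$c\|e+V\|^2\le\langle\nabla R(\hat\Theta)-\nabla R(\Theta^{or}),e+V\rangle\le C\|e\|(\|e+V\|+\|V\|).$$
So $\|V\|\le C\|e\|$ and $\mathrm{err}\le C\|e\|$. Finally, (S.6), (S.7) and Lemma 1(c) yield
$$\lambda\|e\|\le C\|\nabla R(\hat\Theta)\|\le C\sigma+C\|e\|.$$
Thus $\mathrm{err}\le C\sigma/\lambda=O_p(\lambda^{-1}m^{-1/2})$. ∎

*Proof of Theorem 2.* By Step 1, all stationary points are bounded w.h.p. At such a point, (S.1) gives
$$\|\nabla R(\hat\Theta)\|\le2\lambda\Big(n^{-1}\sum_iM_i^2\Big)^{1/2}\le2\lambda\,\mathrm{err}.$$
Lemma 1(c) then gives $\|\nabla R(\Theta^{or})\|\le C(1+\lambda)\,\mathrm{err}$. The left side is at least
$$c\,n_1^{-1}\sum_{i\in\mathcal G_1}|\nabla h_i(\alpha_1^{or},\xi^{or},\Lambda_{\Theta^{or}})|.$$
Lemma 2 completes the proof. ∎

### S3. Proofs of Theorems 3 and 4 and Corollary 1

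Both constructions perturb a reference value $\Theta^*\in W_{\mathcal G}$ in which $\xi^*=0$ and some of the subgroup values $\beta_k^*$ coincide. Let $\mathcal P$ merge the subgroups with equal $\beta_k^*$.

Let $a^*=(a_1^*,\dots,a_K^*)$ be a list that contains every $\beta_k^*$ and lies in their convex hull. Choose $\rho$ so that distinct entries of $a^*$ are at least $20\rho$ apart. Let $\mathcal U$ consist of all shifts of the lists $\alpha$ with $\max_l|\alpha_l-a_l^*|\le3\rho$.

**Lemma 4.** *Let $\lambda\to\infty$, and let every component of $\Theta_0-\Theta^*$ have norm at most a sufficiently small constant $\Delta>0$. W.h.p., $H$ has a bounded normalized minimizer $(\hat\Theta,\hat\alpha)$ over all $\Theta$ and all $\alpha\in\mathcal U$. With $C$ independent of $\Delta$, it has the following properties.*

*(a) $|\hat\theta_i-\beta_k^*|+|u_i|\le C\Delta$ for $i\in\mathcal G_k$, and $|\hat\alpha_l-a_l^*|\le7\rho$ for all $l$.*

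*(b) If its partition is $\mathcal P$, then $\|\hat\Theta-\Theta^{\mathcal P}\|^2\le C/\lambda$. In any case, $\|\Theta^{\mathcal P}-\Theta^*\|\le C\Delta$.*

*(c) If $\max_l|\hat\alpha_l-a_l^*|\le2\rho$, it is $\rho$-stable.*

*Proof.* The set $\mathcal U$ is closed and shift invariant, and a bound on one centre in $\mathcal U$ bounds all of them. Existence therefore follows from (S.3) and Lemma 1(a), as for the global minimizer.

Comparing with $(\Theta^*,a^*)$ through (S.4) gives
$$c|\hat\xi|+n^{-1}\sum_i(c|\hat\theta_i|+\lambda M_i^2)\le C.$$
So $\hat\xi$ and one centre are bounded, and hence all centres are. Since $h_i(\hat\theta_i)\le h_i(\hat\alpha_1)$, all $\hat\theta_i$ are bounded as well. Lemma 3 now applies.

Any bounded normalized $\Theta$ with $R(\Theta)\le R(\Theta^*)$ satisfies $\|\Theta-\Theta^{or}\|^2\le C\Delta^2+o_p(1)$, by Lemma 1(c) and (S.6). This applies to both $\hat\Theta$ and $\Theta^{\mathcal P}$, so both are within $C\Delta$ of $\Theta^*$ w.h.p. Likewise, $\sup|\hat\Lambda-\Lambda_0|\le C\Delta$.

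Since $E\nabla h_i(\beta_k,\xi_0,\Lambda_0)=0$ for $i\in\mathcal G_k$, Lemma 1(b) gives $|\nabla h_i(\beta_k^*)|\le C\Delta$ for all these $i$. Some $\hat\theta_i$ with $i\in\mathcal G_k$ is within $C\Delta$ of $\beta_k^*$, and by (S.7) so is some centre. Applying (S.8) to that centre proves the first bound in (a).

The largest and smallest intercepts in $a^*$ occur among the $\beta_k^*$, and each $\beta_k^*$ has a fitted centre within $C\Delta$. The shift in the definition of $\mathcal U$ is therefore at most $3\rho+C\Delta\le4\rho$ in absolute value. This completes (a).

For (b), $\Theta^{\mathcal P}$ can be paired with centres in $\mathcal U$ at zero penalty, so $R(\hat\Theta)\le R(\Theta^{\mathcal P})$. If the partition is $\mathcal P$, then $\hat\Theta-e\in W_{\mathcal P}$. Hence
$$c\|\hat\Theta-\Theta^{\mathcal P}\|^2\le-\langle\nabla R(\Theta^{\mathcal P}),e\rangle\le C/\lambda.$$

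Under the condition in (c), the $\rho$-neighbourhood of $\hat\alpha$ lies in $\mathcal U$, which proves stability. ∎

By (S.7), clusters assigned to one centre have coefficients within $O(1/\lambda)$ of each other. So if this minimizer merges two distinct true subgroups, its $\mathrm{err}$ is bounded away from zero.

*Proof of Theorem 3.* Take $\beta_2^*=\beta_3^*$, with no other coincidences, and
$$a^*=(\beta_1^*,\beta_1^*,\beta_3^*,\dots,\beta_K^*).$$
Consider the open set of true values within $\Delta$ of $\Theta^*$ that have distinct $\beta_k$.

By Lemma 4(a) and (S.7), $|\hat\alpha_l-a_l^*|\le C\Delta$ for $l\ge3$, and $\mathcal G_2$ and $\mathcal G_3$ are merged. After possibly exchanging the first two centres, the same bound holds for $l=1$. By Lemma 4(c), it remains to bound the probability of
$$\mathcal E=\{|\hat\alpha_2-\beta_1^*|>2\rho\}.$$

On $\mathcal E$, the partition is $\mathcal P$, and each $\hat\theta_i$ is at distance at least $\rho$ from all but its nearest centre. Put $b^2=\Delta^{q+2}\lambda^{-(q+1)}$. Since $|e_i|\le C\Delta/\lambda$,
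$$\lambda M_i^2\ge\lambda|e_i|^2-C\lambda|e_i|^{q+2}\ge\lambda|e_i|^2-Cb^2.$$

Let $v$ be any vector of length $b$. Move the second centre to $\hat\alpha_1+v$, and replace $\hat\theta_i$ by $\hat\theta_i+v$ for those $i\in\mathcal G_1$ with $u_i^\top v<0$. The new centres lie in $\mathcal U$, and the new penalty term of every cluster $i$ is at most $\lambda|e_i|^2$. Minimality and (S.4) imply
$$n^{-1}\sum_{i\in\mathcal G_1}(-u_i^\top v)_+\le Cb^2.$$

Taking $v$ along the positive and negative coordinate axes gives $n_1^{-1}\sum_{i\in\mathcal G_1}|u_i|\le Cb$. For these $i$, we also have $|\nabla h_i(\hat\alpha_1)|\le|u_i|+C|e_i|\le C|u_i|$. Therefore, on $\mathcal E$,
$$n_1^{-1}\sum_{i\in\mathcal G_1}|\nabla h_i(\hat\alpha_1,\hat\xi,\hat\Lambda)|\le Cb.$$

By Lemma 4(b) and Lemma 1(c), on $\mathcal E$ the triple $(\hat\alpha_1,\hat\xi,\hat\Lambda)$ converges to the corresponding components of $(\Theta^\circ,\Lambda^\circ)$. Replace it by this limit outside $\mathcal E$ and apply Lemma 2. We obtain
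$$\limsup P(\mathcal E)\le C\Delta^{(q+2)/2}\limsup(m/\lambda^{q+1})^{1/2}.$$
If $\lambda^{q+1}\ge\kappa m$, this is at most $\varepsilon$ for small $\Delta$. It is zero if $\lambda^{q+1}/m\to\infty$. ∎

*Proof of Theorem 4.* Let $y_1,\dots,y_{r+1}\in\mathbb R^d$ be the unit vertices of a regular $r$-simplex centred at the origin. Put $\beta_{2j-1}^*=\beta_{2j}^*=y_j$ for $j\le r+1$, and let any remaining $\beta_k^*$ be distinct points of norm two. Let $a^*$ contain each distinct $\beta_k^*$ once and the origin $r+1$ times. Call the latter centres *spare*.

The function $U^*(y)=\sum_j|y-y_j|^{-q}$ has zero gradient at the origin. Its Hessian there is
$$q\sum_j\{(q+2)y_jy_j^\top-I\}\preceq q(r+1)\Big(\frac{q+2}r-1\Big)I\prec0.$$
Choose $\rho$ small enough that the origin is the unique maximizer of $U^*$ on $|y|\le7\rho$.

We next choose true values for which the $r+1$ merged pairs attract the spare centres almost equally. Give $W_{\mathcal G}$ the limiting inner product, with weights $\pi_k$. Choose $v\in W_{\mathcal G}$ such that, for $j\le r+1$,
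$$\pi_{2j-1}v_{2j-1}+\pi_{2j}v_{2j}=0,\qquad\pi_{2j-1}|v_{2j-1}|^{q+2}+\pi_{2j}|v_{2j}|^{q+2}=1,$$
with all other components zero. Then $v\perp W_{\mathcal P}$.

Let $\mathcal I$ be the Hessian of $R_\infty$ at $\Theta^*$ when the true value is $\Theta^*$. By the proof of Lemma 1(c), its kernel consists of the shifts, which lie in $W_{\mathcal P}$. So $v=\mathcal I\zeta$ for some $\zeta\in W_{\mathcal G}$. Consider the open set of true values that have distinct $\beta_k$ and lie within $\Delta^2$ of $\Theta^*+\Delta\zeta$. Lemma 4 applies with a constant multiple of $\Delta$.

Let $u^\circ=\nabla R_\infty(\Theta^\circ)$, which is orthogonal to $W_{\mathcal P}$. The Hessian of $R_\infty$ is jointly continuous in its argument and the true value. Also $\nabla R_\infty(\Theta_0)=0$ and $\Theta^\circ-\Theta^*=O(\Delta)$. Hence, as $\Delta\to0$, uniformly over the open set,
$$u^\circ=\mathcal I(\Theta^\circ-\Theta^*)-\Delta v+o(\Delta).$$
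Take the inner product with $\Theta^\circ-\Theta^*\in W_{\mathcal P}$. Since $\mathcal I$ is positive semidefinite, we obtain $\mathcal I(\Theta^\circ-\Theta^*)=o(\Delta)$. Thus $u^\circ/\Delta\to-v$. Consequently,
$$U_\Delta(y):=\sum_k\pi_k|u_k^\circ/\Delta|^{q+2}|y-\theta_k^\circ|^{-q}\longrightarrow U^*(y)\tag{S.11}$$
uniformly on $|y|\le7\rho$.

Now fix a small $\Delta$ and let $m\to\infty$. By Lemma 4(a), the spare centres are unused, the other centres are within $C\Delta$ of their reference values, and the partition is $\mathcal P$. Lemma 4(b), (S.7) and Lemma 1 show that $\hat\theta_i\to\theta_k^\circ$ and $u_i\to u_k^\circ$ in probability, uniformly over $i\in\mathcal G_k$.

Each $\hat\theta_i$ has only one nearby centre. So (S.1) gives $u_i=-2\lambda e_i+o(1)$, and hence $\lambda M_i\to|u_k^\circ|/2$.

Moving all spare centres to the origin keeps the list in $\mathcal U$. Minimality and (S.2) therefore imply
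$$\sum_{l\text{ spare}}\{U_\Delta(0)-U_\Delta(\hat\alpha_l)\}\le o_p(1).$$
The difference $U^*(0)-U^*(y)$ is nonnegative on $|y|\le7\rho$ and bounded away from zero on $2\rho\le|y|\le7\rho$. By (S.11), if $\Delta$ is small enough, all spare centres lie within $2\rho$ of the origin w.h.p. Lemma 4(c) gives stability. ∎

*Proof of Corollary 1.* Under the three conditions, Theorem 1 gives $\mathrm{err}=O_p(\lambda^{-1}m^{-1/2})=o_p(N^{-1/2})$.

Conversely, let $\lambda$ be safe. A global minimizer is stable and stationary, so Theorem 2 forces $\lambda/\sqrt n\to\infty$. Theorem 4 then forces $r\le2-2s$. If $\lambda^{1-2s}/m$ did not tend to zero, Theorem 3 would apply along a subsequence and contradict safety.

The two conditions on $\lambda$ can be met together exactly when $n^{1/2-s}=o(m)$. Setting $s=-1$ gives the first special case. Minimizing $1/2-s$ subject to $r\le2-2s$ gives the second. ∎

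## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann Stat*, 10:1100–1120.

Blömer, J., Brauer, S., and Bujna, K. (2015). Complexity and approximation of the fuzzy K-means problem. arXiv:1512.05947.

He, Y., Tu, D., Liu, L., and Zhou, L. (2025). Two-way subgroup structure learning for high dimensional clustered survival data. *Statistica Sinica*, preprint SS-2025-0230.

He, Y., Zhou, L., Xia, Y., and Lin, H. (2023). Center-augmented $\ell_2$-type regularization for subgroup learning. *Biometrics*, 79:2157–2170.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J., and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *Advances in Neural Information Processing Systems*, 29.

Johansen, S. (1983). An extension of Cox's regression model. *Int Stat Rev*, 51:165–174.

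Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Ann Stat*, 45:2455–2482.

Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. *J Am Stat Assoc*, 112:410–423.

Panigrahy, R., Rahimi, A., Sachdeva, S., and Zhang, Q. (2018). Convergence results for neural networks via electrodynamics. *Innovations in Theoretical Computer Science*.

Qian, W., Zhang, Y., and Chen, Y. (2020). Structures of spurious local minima in k-means. arXiv:2002.06694.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Xu, J. and Lange, K. (2019). Power k-means clustering. *Proceedings of Machine Learning Research*, 97:6921–6931.

Yu, J., Cheng, Q., and Huang, H. (2004). Analysis of the weighting exponent in the FCM. *IEEE Trans Syst Man Cybern B*, 34:634–639.

Zhang, B., Hsu, M., and Dayal, U. (1999). K-harmonic means: a data clustering algorithm. Hewlett-Packard Technical Report.
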